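# Refereed Learning from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A refereed learner consults two competing provers, one of which is honest. Canetti, Linder and Wagaman showed that such a learner can delegate all but one of its queries to a deterministic oracle. Their method repeats a disputed query, so it does not apply to random samples. We show that samples can be delegated too.

Let $A$ be any algorithm that takes $n$ samples from an unknown distribution $D$. Suppose its answer is the same on all distributions within squared Hellinger distance $1/v$ of $D$. In our protocol each prover sends $O(n^2/v)$ raw samples and nothing else. The verifier recovers the answer of $A$ using $O(v)$ trusted samples and $\mathrm{poly}(n)$ black-box calls to $A$. None of these bounds depends on the domain.

Consequently, every property that is $(\varepsilon/2)$-testable with $n$ samples can be $\varepsilon$-tested with $O(1/\varepsilon^2)$ trusted samples and $O(\varepsilon^2n^2)$ prover samples. Analogous results hold for estimation in any metric and for learning with any estimable score. The trade-off between the two sample complexities is optimal up to constant factors, even among protocols with unlimited interaction and computation.

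## 1 Introduction

Many claims about a learned model are claims about a distribution of data. One may claim that the model is calibrated, that some training pipeline would outperform it, or that the data has the structure it assumes. Checking such a claim takes a statistical algorithm and a large sample. Large samples are often held by parties with a stake in the outcome, while samples that the checker can trust are scarce.

A single untrusted prover is of limited help. Verifying that a distribution on $k$ points is uniform takes $\Omega(\sqrt k)$ trusted samples, as many as testing it alone [CG18]. Adding cooperating provers does not change this [CPS+26].

Canetti, Linder and Wagaman [CLW25] proposed using *competing* provers. They defined refereed learning for general scores and gave protocols for choosing the better of two models. One of their tools, refereed query delegation, applies to any algorithm with a deterministic oracle. The provers answer the queries, and at the first disagreement the verifier asks the oracle itself.

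Samples cannot be checked this way. Two honest datasets need not have a point in common, and a forged dataset may consist entirely of plausible points. This leaves a basic question about the model:

> How many trusted samples does a referee need in order to run an arbitrary statistical algorithm, and at what cost to the provers?

### 1.1 This work

There is one evident obstacle, which also underlies the sample lower bounds of [CLW25]. A cheating prover can behave honestly with respect to a false distribution $D'$. The verifier must then tell $D$ from $D'$ on its own, which takes about $1/H^2(D,D')$ samples, where $H$ is Hellinger distance.

We show that this is essentially the only obstacle, and we determine the worst-case cost to the provers of meeting this bound.

**A motivating example.** A regulator has a black-box audit that reads $n$ outcomes of a noisy experiment and approves or rejects a model. Two rival laboratories submit datasets, and the audit gives opposite verdicts on them. Suppose the true verdict would survive any change of $\varepsilon$ in the distribution of outcomes. Then the regulator can settle the dispute with $O(1/\varepsilon^2)$ experiments of its own, however large $n$ and the space of outcomes are.

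#### 1.1.1 Our results

Say that $A$ *answers $y$* on $D$ if it outputs $y$ with probability at least $2/3$. The answer is *$v$-stable* if $A$ also answers $y$ on every $D'$ with $H^2(D,D')\le 1/v$.

**Protocols.** Our main result is the following.

**Theorem 1.1** (Refereed sample delegation; Theorem 4.1, informal). *For every $n$-sample algorithm $A$ and every $v\le n$, there is a protocol in which each prover sends $O(n^2/v)$ samples, and the verifier draws $O(v)$ samples and calls $A$ polynomially many times. With high probability the verifier does not contradict the answer of $A$, and it outputs that answer whenever the answer is $v$-stable.*

The honest prover need not know $A$. If the provers send $O(n^2)$ samples, nobody needs to know $v$ either. The verifier then finds the answer whenever there is one, and pays according to the stability of the given instance (Corollary 4.2).

The table shows the consequence for $\varepsilon$-testing a property over a domain $\mathcal X$, given an $(\varepsilon/2)$-tester that uses $n$ samples.

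| Setting | Trusted samples | Prover samples |
|---|---|---|
| One prover, or cooperating provers [CG18, CPS+26] | $\Omega(n)$ for some properties | unlimited |
| Competing provers who learn $D$ (folklore) | $O(1/\varepsilon^2)$ | $O(\lvert\mathcal X\rvert/\varepsilon^2)$ |
| **This work** | $O(1/\varepsilon^2)$ | $O(\varepsilon^2n^2)$ |

For a polynomial-time tester over $\{0,1\}^d$, the folklore protocol is exponential, while all our parties run in polynomial time.

Section 6 treats estimation and the general scores of [CLW25]. In estimation, the number of trusted samples enters the error only through the Hellinger modulus of continuity of the estimated quantity. Thus Le Cam's two-point bound, which is often far from tight without provers, becomes tight with competing provers.

**Lower bounds.** Every refereed protocol for uniformity with $v$ trusted samples and $m$ prover samples satisfies $v(v+m)=\Omega(n^2)$, where $n$ is the cost of testing without provers (Theorem 5.2). So no general transformation improves on Theorem 1.1, although particular problems may be easier. We also show that stability cannot be replaced by a promise that yes-instances are far from no-instances (Proposition 5.3).

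#### 1.1.2 Our techniques

Suppose $A$ stably rejects the honest distribution $D$ but accepts the cheater's data. For now, think of that data as drawn from a distribution $P$. The verifier wants a *witness*: a function of one sample whose mean separates $P$ from $D$ after $O(v)$ draws. A hybrid argument gives a function with advantage $1/n$, which is too weak to save any samples.

**Training a witness.** We maintain a function $h:\mathcal X\to[-1,1]$ and use it to define a perturbation of $D$:
$$\nu_h=(1+h)D+h^2P.$$
While $h$ has squared norm $O(1/v)$, this measure is Hellinger-close to $D$, so $A$ rejects it. The acceptance probability therefore rises by a constant along the segment from $\nu_h$ to $P$. Its gradient gives an update to $h$ that raises the potential $\mathbb E_P[h-h^2/2]-\mathbb E_D[h]$ by $\Omega(1/n)$. After $O(n/v)$ updates, the function $h-h^2/4$ is a witness.

**One batch per update.** To reach $n^2/v$, each update must use only $O(n)$ samples. A gradient at one random point of the segment can be too heavy-tailed for this. We instead integrate over the whole segment using a single batch. On the batch the gain telescopes, and a Fourier computation bounds its variance off the batch by a constant.

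**Forged data.** The cheater's list need not be a sample from any distribution. We split both lists into random batches, so that the verifier's coins supply the needed randomness. Stability is invoked only at $\nu_h$. There the forged points have weight $h^2$, which is small enough for a Poisson approximation to turn them into independent samples.

### 1.2 Related work

Competing provers were studied for computation in [FK97, CRR13] and for learning in [CLW25]. Doubly-efficient debate [BIP24] handles Lipschitz computations with a stochastic oracle that returns bits. Its provers estimate the probability of each answer, which is not possible from samples over a large domain. The recent protocols of [LXCB26, CKX26] exploit stability with respect to deterministic oracles.

Single-prover verification of learning and of distribution properties is studied in [GRSY21, CG18, HR22]. General transformations with few trusted samples are known for statistical query algorithms [MS23, NK26]. Canonne et al. [CPS+26] obtain constant-sample verifiers for certain tasks, such as farness from uniformity, with provers who know the distribution. We cover all testable properties with sample-bounded provers, at the price of assuming that one prover is honest.

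The semi-verified model [CSV17] also combines trusted and untrusted data. The closest statistical result is due to Gerber and Polyanskiy [GP24], following [HM12]. For several specific classes, they show that deciding which of two sampled distributions generated a third sample obeys a trade-off of the form $mv\asymp n^2$. Other classes have other trade-offs [JP25]. In these works both sources are i.i.d. and the tests are designed for the class. Our lower bound is essentially theirs; our contribution is the upper bound for arbitrary algorithms and arbitrary forged data.

Our training loop follows the boosting proofs of hardcore and regularity lemmas [Imp95, Hol05, TTV09]. See [MPV25] for a related computational treatment of Hellinger distance. Integrating marginal contributions along a path is Owen's formula for the Shapley value [Owe72], and the accompanying calculation resembles the analysis of fingerprinting codes [Tar03].

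### 1.3 Organization

Section 2 fixes the model. Section 3 constructs witnesses, and Section 4 uses them to delegate samples. Section 5 proves the lower bounds. Section 6 gives applications and extensions.

## 2 Framework for refereed learning from samples

Let $D$ be an unknown distribution on a finite set $\mathcal X$. Examples labeled by a possibly randomized ground truth are the case $\mathcal X=\{0,1\}^d\times\mathcal Y$.

In a protocol $[\mathcal P_0,\mathcal P_1,\mathcal V]$, each party can draw independent samples from $D$. We call the verifier's samples *trusted*. Guarantees must hold for each $b\in\{0,1\}$, when $\mathcal P_b$ is honest and the other prover is an arbitrary $\mathcal P^*_{1-b}$.

The cheating prover is computationally unbounded and may know $D$. Channels are private, so it does not see the honest prover's message. We do not treat cheaters who see the honest sample; see [BV25] for that distinction in robust statistics.

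For a measure $\mu$ and a function $\varphi$, write $\mu(\varphi)=\sum_x\mu(x)\varphi(x)$. Let $H(D,D')=\|\sqrt D-\sqrt{D'}\|_2$. An *$r$-random subset* contains each element independently with probability $r$.

**Definition 2.1** (Stable answer). Let $A:\mathcal X^n\to\{0,1\}$ be a randomized algorithm. It *answers $y$ on $D$* if it outputs $y$ with probability at least $2/3$ on $n$ independent samples from $D$. It does so *$v$-stably* if it answers $y$ on every $D'$ with $H^2(D,D')\le1/v$.

We use two standard bounds. The second is due to Barbour and Hall [BH84].

**Fact 2.2.**

1. $d_{\rm TV}(D^{\otimes v},D'^{\otimes v})\le\sqrt v\,H(D,D')$.
2. $d_{\rm TV}(\mathrm{Bin}(k,p),\mathrm{Poi}(kp))\le\min\{p,kp^2\}$.

## 3 Tools for sample delegation

### 3.1 Two lemmas on random subsets

**Lemma 3.1** (Averaging). *Let $(\xi_j)_{j\in R}$ be independent random variables, and let $B$ be an independent $r$-random subset of $R$. For each value of $B$, let $\Phi_B\in[0,1]$ be a function of $(\xi_j)_{j\in B}$. Then $\mathrm{Var}_\xi(\mathbb E_B\Phi_B)\le r$.*

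*Proof.* Take the orthogonal Efron–Stein decomposition $\Phi_B=\sum_{U\subseteq R}\Phi_{B,U}$. The component $\Phi_{B,U}$ vanishes unless $U\subseteq B$. By Cauchy–Schwarz,
$$\|\mathbb E_B\Phi_{B,U}\|_2^2\le r^{|U|}\,\mathbb E_B\|\Phi_{B,U}\|_2^2 .$$
Sum over nonempty $U$. ∎

The next lemma controls a gradient that is computed from a batch $B$ and evaluated outside it.

**Lemma 3.2** (Path gradient). *Let $R$ be finite, $F:2^R\to[0,1]$ and $0<r\le1/2$. For $j\in R$, let $q_j:[0,1]\to[0,1/2]$ be affine with slope $\dot q_j$. Let $B$ be an $r$-random subset of $R$, and let $I_\theta$ keep each $j\in B$ independently with probability $q_j(\theta)$. Define*
$$G_j=\int_0^1\mathbb E\big[F(I_\theta\cup\{j\})-F(I_\theta\setminus\{j\})\mid B\big]\,d\theta,\qquad \Gamma=\frac r{1-r}\sum_{j\notin B}\dot q_jG_j .$$
*Then:*

1. *$\mathbb E\Gamma=\mathbb EF(I_1)-\mathbb EF(I_0)$.*
2. *$\mathbb E\Gamma^2\le 64$.*
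3. *If $q_j(\theta)\ge\theta/4$ for all $\theta$ and all $j$ in a set $R^+$, then $\mathbb E\big[\frac r{1-r}\sum_{j\in R^+\setminus B}G_j^2\big]\le32$.*

*Proof.* Indices with $q_j\equiv0$ play no role, so delete them. Let $e_j=\mathbf 1[j\in B]$, and let $G_{j,\theta}$ be the integrand defining $G_j$. It does not depend on $e_j$.

The quantity $\mathbb E[F(I_\theta)\mid B]$ is multilinear in $(q_j(\theta))_{j\in B}$, with partial derivatives $G_{j,\theta}$. Hence $\sum_je_j\dot q_jG_j=\mathbb E[F(I_1)-F(I_0)\mid B]$. It follows that
$$\Gamma=\mathbb E[F(I_1)-F(I_0)\mid B]-\frac1{1-r}\int_0^1Z_\theta\,d\theta,\qquad Z_\theta=\sum_j(e_j-r)\dot q_jG_{j,\theta}.\tag{1}$$
Since $\mathbb EZ_\theta=0$, item 1 follows.

Now fix $\theta\in(0,1)$ and write $q_j=q_j(\theta)$. The bits $z_j=\mathbf 1[j\in I_\theta]$ are independent with means $p_j=rq_j$. Expand
$$F=\sum_{U\subseteq R}c_U\prod_{k\in U}(z_k-p_k),\qquad w_U=c_U^2\prod_{k\in U}p_k(1-p_k).$$
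By Parseval, $\sum_Uw_U\le1$. The variables $Y_k=\mathbb E[z_k-p_k\mid B]=q_k(e_k-r)$ are independent and centered, and $\mathbb EY_k^2\le q_k\,p_k(1-p_k)$. Moreover,
$$G_{j,\theta}=\sum_{U\ni j}c_U\prod_{k\in U\setminus\{j\}}Y_k,\qquad Z_\theta=\sum_Uc_U\Big(\sum_{j\in U}\frac{\dot q_j}{q_j}\Big)\prod_{k\in U}Y_k .$$

For item 2, an affine function with values in $[0,1/2]$ satisfies $|\dot q_j|\le1/2$ and $q_j\ge|\dot q_j|\,\theta(1-\theta)$. We also have $u^22^{1-u}\le9/4$ for all integers $u\ge0$. Orthogonality and Cauchy–Schwarz give
$$\mathbb EZ_\theta^2\le\sum_Uw_U\,|U|\,2^{1-|U|}\sum_{j\in U}\frac{\dot q_j^2}{q_j}\le\frac{9}{8\theta(1-\theta)} .$$
By (1) and Minkowski's inequality, $\|\Gamma\|_2\le1+2\pi\sqrt{9/8}<8$.

For item 3, the same expansion gives
$$\sum_jp_j(1-p_j)\,\mathbb EG_{j,\theta}^2\le\sum_Uw_U|U|2^{1-|U|}\le1 .$$
On $R^+$ we have $p_j(1-p_j)\ge r\theta/8$, so $r\sum_{j\in R^+}\mathbb EG_{j,\theta}^2\le8/\theta$. By Minkowski's inequality,
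$$r\sum_{j\in R^+}\mathbb EG_j^2\le\Big(\int_0^1\sqrt{8/\theta}\,d\theta\Big)^2=32 .$$
The left side equals the expectation in item 3, because $G_j$ is independent of $e_j$. ∎

### 3.2 Training a witness

Fix integers $1\le v\le n$ and a sufficiently large absolute integer constant $C$. Set
$$\tau=\frac1{36v},\qquad N=Cn,\qquad K=C^2\lceil n/v\rceil,\qquad m=2KN,\qquad\gamma=\frac{N\tau}K .$$
Then $K\ge C^2$, $N\tau\ge C/36$ and $\gamma\le1/C$. In error bounds, $O(\cdot)$ hides absolute constants that do not depend on $C$.

For a multiset $M$, let $\bar A(M;\omega)$ run $A$ on $n$ entries of $M$ drawn at random without replacement. The string $\omega$ supplies all the coins. If $|M|<n$, the output is $0$. Let $F(M)=\mathbb E_\omega\bar A(M;\omega)$.

Algorithm 1 takes two lists $S^+$ and $S^-$ of length $m$. Write $S^\pm=(x_j)_{j\in J^\pm}$ with disjoint index sets, and let $x_I$ be the multiset of points indexed by $I$.

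> **Algorithm 1: $\mathrm{Train}(A,S^+,S^-)$**
>
> 1. Give each index an independent uniform label in $[2K]$. Let $B_t$ be the set of indices with label $t$, and $R_t$ the set with label greater than $t$. Put
> $$m_t=(2K-t)N,\qquad r_t=\frac N{m_t},\qquad\mu_t^\pm=\frac1{m_t}\sum_{j\in R_t\cap J^\pm}\delta_{x_j}.$$
> 2. Set $h_0\equiv0$. For $t=0,\dots,K-1$:
>    - For $j\in R_t$, define
>    $$q_j(\theta)=\begin{cases}\tfrac14\big(\theta+(1-\theta)h_t(x_j)^2\big)&j\in J^+,\\ \tfrac14(1-\theta)\big(1+h_t(x_j)\big)&j\in J^-.\end{cases}$$
>    - Draw $N^2$ independent *probes* $(I,\omega)$. For each probe, pick $\theta\in[0,1]$ uniformly, put each $j\in B_{t+1}$ in $I$ independently with probability $q_j(\theta)$, and pick fresh coins $\omega$.
>    - Let $g_t(x)$ be the average over the probes of $\bar A(x_I\uplus\{x\};\omega)-\bar A(x_I;\omega)$.
>    - Set $h_{t+1}=\min\{1,\ h_t+\gamma(1+h_t)g_t\}$.
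> 3. For $t=0,\dots,K$, put
> $$\phi_t=h_t-h_t^2/4,\qquad s_t=\mu_t^+(h_t^2)+\mu_t^-(h_t^2),\qquad\Delta_t=\mu_t^+(\phi_t)-\mu_t^-(\phi_t).$$
> Call $\phi_t$ a *witness* if $\Delta_t\ge(\tau+s_t)/16$.

Since $|\gamma g_t|\le1$, every $h_t$ takes values in $[-1,1]$. For $t\le K$ we have $m_t\ge KN$ and $r_t\le1/K$. Also $m_{t+1}=(1-r_t)m_t$.

The functions $h_t$ are stored through their probes. Evaluating all of them at one point takes $2KN^2$ calls to $A$ and arithmetic on rationals of polynomial length. The real number $\theta$ is only a convenience. The same law of $I$ results from choosing a uniform size in $\{0,\dots,|B_{t+1}|\}$, then a uniform subset of that size, and using $q_j(1)$ on the subset and $q_j(0)$ off it.

In the next two lemmas, one list is drawn from $D^{\otimes m}$ and the other is fixed. Let $\mathcal F_t$ record the batches $B_1,\dots,B_t$, the points in them, and the probes drawn from them. Let $\mathcal G_t$ record, in addition, both entire lists. We use three facts:

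- $\mathcal F_t$ determines $h_t$ and $R_t$.
- Given $\mathcal F_t$, the points of the random list indexed by $R_t$ are i.i.d. from $D$.
- Given $\mathcal G_t$, the batch $B_{t+1}$ is an $r_t$-random subset of $R_t$.

**Lemma 3.3** (No overfitting). *Let $\mu_t$ be whichever of $\mu_t^\pm$ comes from the random list. Put $\kappa_t=\mu_t(1)$ and $\sigma_t=\tau+D(h_t^2)$. Except with probability $O(v/N)$, for all $t\le K$ and both $\varphi\in\{h_t^2,\phi_t\}$,*
$$\kappa_t\ge\tfrac12,\qquad|\mu_t(\varphi)-D(\varphi)|\le\frac{\sigma_t}{200},\qquad\sigma_t\le2(\tau+s_t).\tag{2}$$

*Proof.* The count $\kappa_tm_t$ is binomial with mean $m_t$, so $\mathbb E\kappa_t=1$ and $\mathrm{Var}\,\kappa_t\le1/m_t$. Both choices of $\varphi$ satisfy $\varphi^2\le2h_t^2$, and $\sigma_t^2\ge4\tau D(h_t^2)$. Hence
$$D(\varphi^2)\le\frac{\sigma_t^2}{2\tau}.\tag{3}$$
It follows that
$$\mathbb E\big[(\mu_t(\varphi)-D(\varphi))^2\mid\mathcal F_t\big]\le\frac{\sigma_t^2}{2\tau}\Big(\frac{\kappa_t}{m_t}+(\kappa_t-1)^2\Big).$$
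Divide by $\sigma_t^2$, take expectations and apply Markov's inequality. For each $t$, the first two bounds in (2) fail with probability $O(1/(\tau m_t))=O(v/(KN))$. Now take a union bound over $t$.

The second bound with $\varphi=h_t^2$ gives $\sigma_t\le\tau+s_t+\sigma_t/200$, which implies the third. ∎

**Lemma 3.4** (A witness is found). *Suppose $A$ answers $0$ on $D$ $v$-stably. Let $S^-\sim D^{\otimes m}$, and let $S^+$ be any fixed list with $F(S^+)\ge0.49$. Then Algorithm 1 finds a witness with probability $1-O(1/C)$.*

*Proof.* Define the potential
$$\Psi_t=\mu_t^+(h_t-h_t^2/2)-\mu_t^-(h_t).$$
Then $\Psi_0=0$ and $\Delta_t=\Psi_t+s_t/4$. Let $T$ be the first $t$ with $s_t\ge\tau$, or $K$ if there is none. We will show that $\phi_T$ is a witness.

For $i\in\{0,1\}$, let $a_t^i=\mathbb E[F(x_I)\mid\mathcal G_t]$, where $I$ is drawn as in round $t$ with $\theta$ fixed to $i$. The first claim below shows that the potential grows in proportion to $a_t^1-a_t^0$. The other two bound these endpoints.

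**Claim 3.5.** *For $t<K$,*
$$\Psi_{t+1}-\Psi_t\ge X_t+\frac\tau K\,(4\Gamma_t-2\gamma W_t),$$
*where $X_t$, $\Gamma_t$ and $W_t\ge0$ are determined by $\mathcal G_{t+1}$ and satisfy, conditionally on $\mathcal G_t$,*
$$\mathbb EX_t=0,\qquad\mathbb EX_t^2\le\frac{3s_t}{K^2N},\qquad\mathbb E\Gamma_t=a_t^1-a_t^0,\qquad\mathbb E\Gamma_t^2\le100,\qquad\mathbb EW_t\le34 .$$

*Proof.* Fix a point and write $h$, $h'$, $u$ for the values of $h_t$, $h_{t+1}$, $\gamma g_t$ there. Truncating a number $y$ at $1$ can only increase $y-y^2/2$ and $-y$. Therefore
$$h'-\frac{h'^2}2\ge h-\frac{h^2}2+(1-h^2)u-2u^2,\qquad-h'\ge-h-(1+h)u .$$
At the point $x_j$, the coefficient of $u$ equals $4\dot q_j$: in the first inequality if $j\in J^+$, and in the second if $j\in J^-$.

Let $\psi_j=h_t(x_j)-h_t(x_j)^2/2$ for $j\in J^+$, and $\psi_j=-h_t(x_j)$ for $j\in J^-$. Sum the inequalities over $R_{t+1}$, divide by $m_{t+1}$, and use $\gamma/N=\tau/K$. This gives the stated inequality with
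$$X_t=\frac1{m_{t+1}}\sum_{j\in R_t}\big(r_t-\mathbf 1[j\in B_{t+1}]\big)\psi_j,$$
$$\Gamma_t=\frac N{m_{t+1}}\sum_{j\in R_{t+1}}\dot q_j\,g_t(x_j),\qquad W_t=\frac N{m_{t+1}}\sum_{j\in R_{t+1}\cap J^+}g_t(x_j)^2 .$$

The variable $X_t$ is centered. Since $\psi_j^2\le3h_t(x_j)^2$, its variance is at most $3r_tm_ts_t/m_{t+1}^2\le3s_t/(K^2N)$.

For the remaining bounds, apply Lemma 3.2 to the set $R_t$, the rate $r_t$ and the function $I\mapsto F(x_I)$. Note that $N/m_{t+1}=r_t/(1-r_t)$. Given $B_{t+1}$, each $g_t(x_j)$ with $j\in R_{t+1}$ has mean $G_j$ and variance at most $N^{-2}$. So $\mathbb E\Gamma_t=\mathbb E\Gamma=a_t^1-a_t^0$, and
$$\|\Gamma_t\|_2\le8+\frac N{m_{t+1}}\cdot2m\cdot\frac12\cdot\frac1N\le10,\qquad\mathbb EW_t\le32+\frac N{m_{t+1}}\cdot\frac m{N^2}\le34 .\qquad∎$$

**Claim 3.6.** *We have $a_0^1\ge0.49-O(1/C)$, and $\mathbb E|a_t^1-a_0^1|\le1/C$ for $t<K$.*

*Proof.* Take $\theta=1$ and average over $R_t$ as well. Then $I$ is a $1/(8K)$-random subset of $J^+$, whatever $t$ is. Hence
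$$\mathbb Ea_t^1=a_0^1=\Pr[|I|\ge n]\cdot F(S^+).$$
The size of $I$ is binomial with mean $Cn/4$, so Chebyshev's inequality gives the first bound. Lemma 3.1 with $\xi_j=\mathbf 1[j\in R_t]$, for $j\in J^+$, gives $\mathrm{Var}\,a_t^1\le r_t\le C^{-2}$. ∎

**Claim 3.7.** *Let $\bar a_t=\mathbb E[a_t^0\mid\mathcal F_t]$. Then $\mathbb E|a_t^0-\bar a_t|\le1/C$. Moreover, if $\kappa_t\ge1/2$ and $D(h_t^2)+\mu_t^+(h_t^2)\le3\tau$, then $\bar a_t\le1/3+O(1/C)$.*

*Proof.* Condition on $\mathcal F_t$. Lemma 3.1 with $\xi_j=x_j$, for $j\in R_t$, bounds the variance of $a_t^0$ by $r_t\le C^{-2}$. This proves the first statement.

For the second, write $h=h_t$ and consider the multiset $x_I$ at $\theta=0$. It has two independent parts, and we apply Fact 2.2(2) to each.

- The part from $S^-$ has $\mathrm{Bin}(\kappa_tm_t,p)$ points, where $p=r_tD(1+h)/4$. Given their number, they are i.i.d. with law proportional to $(1+h)D$. Making the number Poisson costs at most $p\le1/K$ in total variation.
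- Each $j\in R_t\cap J^+$ contributes a Bernoulli number of copies of $x_j$, with mean $r_th(x_j)^2/4$. Making all these numbers Poisson costs at most $r_t^2m_t\,\mu_t^+(h^2)\le3N\tau/K=3\gamma$.

After these changes, $x_I$ is a Poisson process with intensity proportional to
$$\nu=(1+h)D+h^2\mu_t^+/\kappa_t .$$
Given its size, it is therefore an i.i.d. sample from $D'=\nu/\nu(1)$. Using $|\sqrt{1+h}-1|\le|h|$ and then Cauchy–Schwarz,
$$\|\sqrt\nu-\sqrt D\|_2\le\sqrt{D(h^2)}+\sqrt{2\mu_t^+(h^2)}\le3\sqrt\tau .$$
Normalizing moves $\sqrt\nu$ by $\big|\|\sqrt\nu\|_2-1\big|$, which is also at most $3\sqrt\tau$. Thus $H^2(D,D')\le36\tau=1/v$.

By stability, $F$ has expectation at most $1/3$ on an i.i.d. sample from $D'$ of any size. Hence $\bar a_t\le1/3+1/K+3\gamma$. ∎

We now complete the proof of Lemma 3.4. Summing Claim 3.5 over $t<T$ gives
$$\Psi_T\ge\frac{4\tau}K\sum_{t<T}(a_0^1-\bar a_t)-\mathrm{Err},$$
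where
$$\begin{aligned}\mathrm{Err}={}&\Big|\sum_{t<T}X_t\Big|+\frac{4\tau}K\Big|\sum_{t<T}(\Gamma_t-a_t^1+a_t^0)\Big|\\&+\frac{2\gamma\tau}K\sum_{t<K}W_t+\frac{4\tau}K\sum_{t<K}\big(|a_t^1-a_0^1|+|a_t^0-\bar a_t|\big).\end{aligned}$$

The time $T$ is a stopping time for $(\mathcal G_t)$, so the first two sums are stopped martingales. Also $s_t<\tau$ for $t<T$. The four terms therefore have expectations at most
$$\sqrt{\frac{3\tau}{KN}},\qquad\frac{40\tau}{\sqrt K},\qquad68\gamma\tau,\qquad\frac{8\tau}C .$$
Each of these is $O(\tau/C)$. So with probability $1-O(1/C)$, both $\mathrm{Err}\le\tau/16$ and (2) hold. Assume that they do.

For $t<T$, (2) gives $D(h_t^2)+\mu_t^+(h_t^2)\le s_t+\sigma_t/200\le3\tau$. Claims 3.6 and 3.7 then give $a_0^1-\bar a_t\ge1/8$ for large $C$. Consequently,
$$\Delta_T=\Psi_T+\frac{s_T}4\ \ge\ \frac{\tau T}{2K}-\frac\tau{16}+\frac{s_T}4 .$$
Either $T=K$ or $s_T\ge\tau$. In both cases the right side is at least $(\tau+s_T)/16$. ∎

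## 4 Refereed sample delegation protocols

### 4.1 Delegation with a given number of trusted samples

**Theorem 4.1** (Refereed sample delegation). *Let $A:\mathcal X^n\to\{0,1\}$ be randomized and let $1\le v\le n$. In Protocol 2, each honest prover sends $O(n^2/v)$ samples. The verifier sends nothing, draws $O(v)$ samples, and makes $O(n^5/v^2)$ calls to $A$. Its other work takes time $\mathrm{poly}(n,\log|\mathcal X|)$. For all $D$, $b$ and $\mathcal P^*_{1-b}$:*

1. *If $A$ answers $y$ on $D$, the output is $y$ or $\perp$ with probability at least $0.99$.*
2. *If $A$ answers $y$ on $D$ $v$-stably, the output is $y$ with probability at least $0.99$.*

> **Protocol 2: refereed sample delegation**
>
> 1. $\mathcal P_0,\mathcal P_1$: Send lists $S_0,S_1$, each of $m$ samples from $D$. A malformed message is replaced by a fixed list.
> 2. $\mathcal V$: For each $i\in\{0,1\}$, let $c_i$ be the majority of $K$ independent runs of $\bar A(S_i)$. If $c_0=c_1$, output this value.
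> 3. $\mathcal V$: Run $\mathrm{Train}(A',S_{1-i},S_i)$ for each $i\in\{0,1\}$ and each $A'\in\{A,1-A\}$. If no run finds a witness, output $\perp$.
> 4. $\mathcal V$: Take the first witness $\phi_t$ and compute its average on $Cv$ trusted samples. Of the two values $\mu_t^\pm(\phi_t)$, choose the one closer to this average. If it came from $S_i$, output $c_i$.

*Proof.* We have $m=O(n^2/v)$. The verifier evaluates the trained functions at $O(m)$ points, at $O(KN^2)$ calls each. This gives the resource bounds.

The cheater's list is independent of the honest list $S_b$ and of the verifier's randomness, so we may fix it. For the analysis, let the four training runs be performed whatever happens in Step 2. This avoids conditioning on that step. By symmetry, assume $y=0$.

*The honest list gives the right answer.* Split $S_b$ into $m/n$ blocks and average the outputs of $A$ on them. The conditional expectation of this average, given the multiset $S_b$, is $F(S_b)$. So $F(S_b)$ has mean at most $1/3$ and variance at most $n/m$. By Chebyshev's inequality, $c_b=0$ except with probability $O(1/K)$.

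Let $\mathcal E$ be the event that $c_b=0$ and that (2) holds in all four runs. By Lemma 3.3,
$$\Pr[\neg\mathcal E]=O\big(v/(Cn)\big).\tag{4}$$

*Any witness identifies the honest list.* Suppose $\mathcal E$ holds and Step 4 is reached. The trusted samples are independent of $\phi_t$. By (3) and Chebyshev's inequality, their average is within $\sigma_t/200$ of $D(\phi_t)$, except with probability $O(1/(Cv\tau))=O(1/C)$. By (2), its distance from the honest list's value is then at most
$$\frac{\sigma_t}{100}\le\frac{\tau+s_t}{50}<\frac{\Delta_t}2 .$$
So the verifier outputs $c_b=0$. This proves item 1.

*A stable answer is found.* Suppose the answer is $v$-stable. If $F(S_{1-b})<0.49$, then $c_{1-b}=0$ except with probability $O(1/K)$, and Step 2 outputs $0$. Otherwise, by Lemma 3.4, $\mathrm{Train}(A,S_{1-b},S_b)$ finds a witness except with probability $O(1/C)$. In both cases $\perp$ has probability $O(1/C)$. Taking $C$ large proves item 2. ∎

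The error drops to $\beta$ if we run $O(\log(1/\beta))$ independent copies in parallel and output the majority outcome, or $\perp$ if there is none. The copies are independent once the cheater's message is fixed.

### 4.2 Delegation without knowing the stability

If $A$ answers $y$ on $D$, let $\delta_A(D)$ be the infimum of $H^2(D,D')$ over all $D'$ on which $A$ does not answer $y$. If there is no such $D'$, set $\delta_A(D)=2$.

**Corollary 4.2.** *For every $n$-sample algorithm $A$ there is a protocol in which each prover sends $O(n^2)$ samples, with the following guarantee. Whenever $A$ answers $y$ on $D$, with probability at least $0.9$ the verifier outputs $y$ after drawing $O(\min\{n,1/\delta_A(D)\})$ samples.*

*Proof.* Each prover sends an independent list for each power of two $v\le n$. The total length is $O(n^2)$. The verifier runs Protocol 2 for increasing $v$ and stops at the first output other than $\perp$. If there is none, it takes the majority of $C$ runs of $A$ on trusted samples.

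A run that outputs $\perp$ draws no trusted samples. The probabilities (4) sum to $O(1/C)$, and Step 4 is executed at most once. So the output is wrong with probability $O(1/C)$.

Let $v^*\le2/\delta_A(D)$ be the least power of two above $1/\delta_A(D)$. If $v^*\le n$, the verifier stops by run $v^*$ with probability at least $0.99$. Otherwise $n=O(1/\delta_A(D))$, and the verifier never draws more than $Cn$ samples. ∎

### 4.3 Offloading the computation to the provers

In Protocol 2 the verifier reads both lists. Standard cross-examination [CRR13, BIP24] removes this cost when long messages can be posted publicly. Assume that the provers' first posts are simultaneous and that the verifier has random access to all posts.

**Corollary 4.3.** *In this setting, let $\mathcal X=\{0,1\}^d$ and let $A$ be a fixed machine running in time $T_A$. The guarantees of Theorem 4.1 hold, with $0.98$ in place of $0.99$, for provers running in time $\mathrm{poly}(n,d,T_A)$ and a verifier running in time $vd\cdot\mathrm{polylog}(ndT_A)$.*

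*Proof.* Up to an additional error of $0.01$, Protocol 2 can be run with polynomially many fair coins. Each prover posts its list and a random string of that length. The XOR of the strings is uniform and independent of both lists, and it serves as the coins. The verifier then posts $Cv$ trusted samples.

The output of Protocol 2 is now a deterministic polynomial-time function of the posts. Each prover posts its computation tableau. If the outputs differ, each prover names a cell of the other's tableau that violates the input or the local transition rule, and the verifier checks both cells. A correct tableau has no such cell, and a tableau with the wrong output has one. ∎

## 5 Lower bounds for refereed learning from samples

All bounds in this section allow unlimited interaction, communication and computation.

### 5.1 Trusted samples

The following is Le Cam's argument, in the form used by [CLW25].

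**Proposition 5.1.** *Let $Y$ and $Y'$ be disjoint sets of outputs. Suppose a protocol has the following two guarantees, each with probability at least $2/3$. On $D$, it outputs an element of $Y$ after at most $v$ trusted samples. On $D'$, it outputs an element of $Y'$. Then $v\ge1/(9H^2(D,D'))$, even if the honest prover knows the distribution.*

*Proof.* Let $\mathcal P_0$ act honestly for $D$, and let $\mathcal P_1$ act honestly for $D'$. This is a legal execution under either truth. The event that the verifier outputs an element of $Y$ within $v$ samples distinguishes $D^{\otimes v}$ from $D'^{\otimes v}$ with advantage $1/3$. Apply Fact 2.2(1). ∎

This matches Corollary 4.2 on each instance, up to the choice of threshold. The upper bound uses the nearest distribution on which $A$ outputs $y$ with probability below $2/3$. The lower bound uses the nearest one on which that probability is at most $1/3$.

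### 5.2 Prover samples

An *$\varepsilon$-tester* for a property $\Pi$ accepts every $D\in\Pi$ and rejects every $D$ at total variation distance more than $\varepsilon$ from $\Pi$, each with probability at least $2/3$. Uniformity on $2k$ points is $\varepsilon$-testable with $n=\Theta(\sqrt k/\varepsilon^2)$ samples [Pan08, VV17].

The next proof reduces to a bound that is essentially in [HM12, GP24]. We include the calculation for completeness.

**Theorem 5.2.** *Let $\varepsilon\le1/4$. Suppose a refereed protocol $\varepsilon$-tests uniformity on $2k$ points, with at most $v$ trusted samples and at most $m$ samples per honest prover. Then $v=\Omega(1/\varepsilon^2)$ and $v(v+m)=\Omega(k/\varepsilon^4)$.*

*Proof.* Let $U$ be uniform on $[k]\times\{\pm1\}$, and put $\zeta=3\varepsilon$. For $z\in\{\pm1\}^k$, define $D_z(i,s)=(1+\zeta z_is)/(2k)$. Then $d_{\rm TV}(D_z,U)>\varepsilon$ and $H^2(D_z,U)\le\zeta^2$. Proposition 5.1 gives the first bound.

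For the second, choose $z$ uniformly. Run the honest code of $\mathcal P_0$ on samples from $U$, and that of $\mathcal P_1$ on $S\sim D_z^{\otimes m}$. This execution is legal whether the truth is $U$ or $D_z$. So the protocol distinguishes $(S,U^{\otimes v})$ from $(S,D_z^{\otimes v})$ with advantage $1/3$. The $\chi^2$-divergence of the second law from the first is therefore at least $4/9$.

Let $z,z'$ be independent draws from the posterior given $S$, which is a product measure. Put $\bar z_i=\mathbb E[z_i\mid S]$ and $\lambda=v\zeta^2/k$. Then
$$1+\chi^2=\mathbb E\Big(1+\frac{\zeta^2\langle z,z'\rangle}k\Big)^v\le\mathbb E\prod_i(\cosh\lambda+\bar z_i^2\sinh\lambda)\le e^{k\lambda^2/2}\,\mathbb E\prod_i(1+\lambda\bar z_i^2).$$

Condition on the first coordinates of the points of $S$, and suppose $i$ occurs $n_i$ times. The $\bar z_i$ are then independent. The $n_i$ signs carry at most $n_i\zeta^2$ nats of information about $z_i$, so Pinsker's inequality gives $\mathbb E\bar z_i^2\le2n_i\zeta^2$. Hence
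$$\frac{13}9\le1+\chi^2\le\exp\Big(\frac{\zeta^4(v^2/2+2vm)}k\Big).\qquad∎$$

In particular, $m=\Omega(n^2/v)$ once $v$ is below a small constant multiple of $n$.

### 5.3 Separation does not replace stability

**Proposition 5.3.** *For all $n\ge10$ and $m$, there is a promise problem with the following properties. Its yes- and no-instances are at total variation distance at least $0.99$, and it is decidable from $2n$ samples. Yet every refereed protocol with $m$-sample provers needs more than $n/10$ trusted samples.*

*Proof.* Take a prime $q>100(m+n)^2$. Consider polynomials $p$ over $\mathbb F_q$ of degree at most $m+n$ with $p(0)\in\{0,1\}$. The distribution $D_p$ outputs the bit $p(0)$ with probability $1/n$. Otherwise it outputs $(x,p(x))$ for a uniform $x\ne0$.

The task is to find $p(0)$, and $2n$ samples suffice. Distinct polynomials agree on at most $m+n$ points, which gives the distance bound.

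Choose independent uniform $p_0,p_1$ with $p_i(0)=i$. Run the honest code of $\mathcal P_i$ on $D_{p_i}$, and let the truth be $D_{p_y}$. Suppose $v\le n/10$. With probability at least $0.89$, the verifier sees only pairs, and their first coordinates are distinct and unseen by $\mathcal P_y$. Their second coordinates are then uniform and independent of both provers' samples.

So for either $y$, the execution is $0.11$-close to one in which the verifier receives uniform pairs. Its advantage in finding $y$ is at most $0.22<1/3$. ∎

## 6 Applications and extensions

Whenever $v>n$ below, the verifier can run the algorithm on trusted samples instead.

### 6.1 Testing

**Corollary 6.1.** *Suppose $\Pi$ has an $(\varepsilon/2)$-tester with $n$ samples. For every integer $v\ge4/\varepsilon^2$, there is a refereed $\varepsilon$-tester for $\Pi$ with $O(v)$ trusted samples and $O(n^2/v)$ prover samples. It runs in polynomial time if the given tester does.*

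*Proof.* Run Protocol 2 and treat $\perp$ as acceptance. Item 1 of Theorem 4.1 gives completeness. If $D$ is $\varepsilon$-far from $\Pi$, then by Fact 2.2(1) every $D'$ with $H^2(D,D')\le1/v$ is $(\varepsilon/2)$-far. So item 2 gives soundness. ∎

By Theorem 5.2, this entire trade-off is optimal for uniformity. The same proof handles tolerant testing, with $\varepsilon$ replaced by the gap between the two distances.

### 6.2 Estimation and general scores

Let $\Phi$ map distributions into a metric space with metric $\ell$. Its local modulus of continuity, in the sense of [DL91], is
$$\omega_D(v)=\sup\{\ell(\Phi(D),\Phi(D')):H^2(D,D')\le1/v\}.$$

**Corollary 6.2** (Estimation). *Suppose an $n$-sample estimator $L$ is within $\eta$ of $\Phi(D')$ with probability at least $0.9$, for every $D'$ with $H^2(D,D')\le1/v$. Then a refereed protocol with $O(v)$ trusted samples and $O(n^2/v)$ prover samples estimates $\Phi(D)$ to within $3\eta+2\omega_D(v)$, with probability at least $0.89$.*

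*Proof.* Along with its list, each prover $\mathcal P_i$ sends an estimate $\rho_i$, computed by $L$ from separate samples. Let $A$ run $L$ and output the index $i$ whose $\rho_i$ is closer to the result. The verifier runs Protocol 2 for $A$ and returns the selected estimate, or $\rho_0$ on $\perp$. The algorithm $A$ is independent of the honest list, so Theorem 4.1 applies.

Write $\omega=\omega_D(v)$. With probability at least $0.9$, the honest estimate $\rho_b$ has error at most $\eta$. If $\rho_{1-b}$ has error at most $3\eta+2\omega$, either choice is good.

Otherwise, consider any $D'$ with $H^2(D,D')\le1/v$. With probability at least $0.9$, the output of $L$ on $D'$ is within $\eta+\omega$ of $\Phi(D)$. It is then within $2\eta+\omega$ of $\rho_b$, and farther than that from $\rho_{1-b}$. So $A$ answers $b$ on $D$ $v$-stably. ∎

Conversely, let $H^2(D,D')\le1/v$. By Proposition 5.1, a protocol with fewer than $v/9$ trusted samples cannot have error below $\ell(\Phi(D),\Phi(D'))/2$ on both distributions. So for any quantity that can be estimated on all distributions, the modulus determines the worst-case refereed error once the provers have enough data. This holds up to constant factors in the error and in $v$.

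The same argument applies to the general definition of refereed learning in [CLW25], which has a score $\mathcal S$ and a target $\mathcal T$.

**Corollary 6.3** (General scores). *Suppose the following hold for every $D$ in a given family, every $D'$ with $H^2(D,D')\le1/v$, and every candidate output $\rho$.*

1. *An $n$-sample learner finds an output of score at most $\alpha\mathcal T(D)+\eta$ on $D$, with probability at least $0.9$.*
2. *An $n$-sample evaluator estimates $\mathcal S(\rho,D')$ to within $\eta$, with probability at least $5/6$.*
3. *$|\mathcal S(\rho,D')-\mathcal S(\rho,D)|\le\omega$.*

*Then a refereed protocol with $O(v)$ trusted samples and $O(n^2/v)$ prover samples achieves score at most $\alpha\mathcal T(D)+3\eta+2\omega$, with probability at least $0.89$.*

*Proof.* Each prover sends a candidate $\rho_i$ learned from separate samples. Let $A$ evaluate both and output the index with the lower estimate. If $\mathcal S(\rho_{1-b},D)>\mathcal S(\rho_b,D)+2\eta+2\omega$, then $A$ answers $b$ on $D$ $v$-stably, and Protocol 2 selects $\rho_b$. Otherwise both candidates meet the bound, provided the honest learner succeeded. ∎

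### 6.3 Many algorithms and many provers

The provers' lists do not depend on $A$. By a union bound, the same lists and trusted samples serve $k$ algorithms fixed in advance, with an $O(\log k)$ factor in both sample bounds.

The same factor handles $k$ provers of which only one is honest, when the answer is $v$-stable. Run the amplified protocol on every pair of provers, reusing the data. With high probability, every pair that contains the honest prover returns the correct answer. Choose any prover whose pairs all return the same value, and output that value. The honest prover qualifies, and every other qualifying prover is paired with the honest one, so the value is correct.
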